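# Structured Sparsity Optimization With Non-Convex Surrogates: Tight Bounds on the Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract—** The structured sparsity framework of Zhang et al. thresholds the $n$ columns of a matrix one at a time, using a concave surrogate whose derivative is convex. We determine the worst-case cost of this task over their class of surrogates, when the surrogate is available only through point evaluations and the columns have norm at most one. For all $n$ and all sufficiently small $\varepsilon$, an objective error of $\varepsilon$ per column costs $\Theta(\min\{n\log(1/\varepsilon)/\log(n+1),\ \varepsilon^{-1/4}\})$ evaluations. With a fixed non-integer budget of $\tau$ evaluations per column, the minimax error is $\Theta(n^{-2\lceil\tau\rceil-2})$, so its exponent is a staircase in $\tau$. A bounded number of evaluations per column thus achieves any accuracy polynomial in $1/n$, which no solver that treats columns separately can guarantee. The upper bounds come from explicit deterministic algorithms. The lower bounds hold for randomized algorithms that see all derivatives. We also show that linear convergence to a global optimum cannot be guaranteed for coupled losses. A least-squares problem with two features, of any fixed correlation in $(0,1)$, needs $\Theta(\varepsilon^{-1/3})$ evaluations.

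**Index Terms—** Structured sparsity, non-convex surrogate, proximal operator, oracle complexity, lower bound

## 1 Introduction

Models of high-dimensional data often ask for a matrix with few non-zero columns or few non-zero singular values. Concave surrogates of these counts shrink large components less than convex norms do, but their thresholding operators rarely have closed forms. Thresholding then becomes a numerical problem, solved for every column in every outer iteration.

Zuo et al. [3] gave an iterative solver for the $\ell_p$ surrogate, and Shen and Yu [4] recently gave exact series for it. Lu et al. [2] handled general concave surrogates $\mathcal G$ with convex derivative by a linearly convergent fixed point iteration. Zhang et al. [1] built a unified framework on the problem

$$\min_Z\ \frac12\|Y-Z\|_F^2+\sum_{i=1}^n\mathcal G(\|\mathbf z_i\|_2).\tag{1}$$

They reduce (1) to $n$ scalar problems and solve each by an accelerated iteration called GAI. It converges to a global optimum linearly, and asymptotically super-linearly.

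Each scalar problem amounts to finding a root of a convex function. The minimax study of that task goes back to Gross and Johnson [5], and Aravkin et al. [6] analyzed secant and Newton methods for it. The closest lower bound is due to Wang, Chen, and Xia [7]. For one root, with slopes between two positive constants, they show that the best deterministic error after $T$ queries is $\exp(-T\log T+O(T))$. Separately, the Sandwich algorithm [8], [9] approximates a whole convex function to error $O(T^{-2})$ from $T$ evaluations, and lookup tables have been used for thresholding in practice [10].

These results leave two questions open. (1) The $n$ scalar problems share one surrogate. How much can be saved by solving them together? (2) The applications in [1] have losses that couple the columns. Can a global optimum still be found with few evaluations?

We answer both for the class of surrogates in [1], with columns of norm at most one and error measured in the objective per column. There are four contributions.

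- First, we give two algorithms that share evaluations among columns. One builds a data-independent table from $O((k+1)^2\varepsilon^{-1/(2k+4)})$ evaluations, and then needs only $k$ evaluations per column for error $\varepsilon$. The other sweeps through the sorted columns.
- Second, we prove a matching lower bound. For all sufficiently small $\varepsilon$, the complexity of (1) is $\Theta(\min\{n\log(1/\varepsilon)/\log(n+1),\varepsilon^{-1/4}\})$ (Theorem 1). Restarting a scalar solver for each column costs $\Omega(n\log(1/\varepsilon))$ in the worst case.
- Third, we find leading constants as $n\to\infty$ (Theorem 2). If $c>4$ is fixed and is not an even integer, error $n^{-c}$ takes exactly $\lceil c/2\rceil-2+o(1)$ evaluations per column. Applying [7] to each column would give order $\log n/\log\log n$, and would require a lower bound on the slope.
- Fourth, we show that coupling raises the cost of two columns from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-1/3})$. The exponent $1/3$ is the worst possible for losses with Lipschitz gradient, given a bound on a minimizer (Theorem 3).

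Several ideas are borrowed. Our table is a Sandwich-type subdivision with a different acceptance test. Charging slow steps to a decrease in slope follows Radzik [11]. Dividing a fixed change of slope among nested perturbations appears, for one root, in [7], and hiding a bump is a standard device [12]. To our knowledge, the dependence on $n$, the staircase, and the separation for coupled columns are new. The lower bounds concern the whole class of surrogates, and a surrogate given by a known formula may be easier.

Section 2 sets up the model. Section 3 treats (1), Section 4 treats coupled losses, Section 5 gives three applications, and Section 6 concludes.

## 2 Problem Formulation

Capital letters denote matrices and bold letters their columns. Logarithms are natural unless a base is shown. Let $\mathscr G$ be the set of continuous functions $\mathcal G:[0,\infty)\to[0,\infty)$ that satisfy the assumptions of [1]:

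- **A1** $\mathcal G$ is strictly concave and increasing, with $\mathcal G(0)=0$;
- **A2** $\mathcal G'$ is strictly convex on $(0,\infty)$;
- **A3** $\mathcal G''$ is continuous on $(0,\infty)$.

The regularization parameter is absorbed into $\mathcal G$. We assume $y_i:=\|\mathbf y_i\|_2\le1$. Any other bound $R$ reduces to this one on replacing $Y$ by $Y/R$ and $\mathcal G$ by $\mathcal G(R\,\cdot)/R^2$, which divides the objective by $R^2$. Table 1 collects the notation.

**TABLE 1. Symbols Used in This Paper**

| Notation | Meaning |
|---|---|
| $\mathcal F_y(x)$ | $\frac12(y-x)^2+\mathcal G(x)$, for $x\ge0$ |
| $\Delta_y(x)$ | $\mathcal F_y(x)-\min\mathcal F_y$ |
| $\varphi(x)$ | $\frac12x^2+\mathcal G(x)$ |
| $h(x)$ | $\varphi'(x)=x+\mathcal G'(x)$, so that $\mathcal F_y'=h-y$ |
| $\Lambda$ | $\log(1/\varepsilon)$ |
| $\chi$ | A fixed $C^\infty$ function with values in $[0,1]$, compactly supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$ |
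| $A$ | The maximum of $1$ and the suprema of the absolute values of $\chi',\chi'',\chi'''$ |

The objective in (1) is at least $\sum_i\mathcal F_{y_i}(\|\mathbf z_i\|_2)$, with equality when each $\mathbf z_i$ points along $\mathbf y_i$ [1]. We may therefore take the output of an algorithm to be numbers $x_1,\dots,x_n\ge0$. Its *error* is $\frac1n\sum_i\Delta_{y_i}(x_i)$.

An algorithm knows $Y$, uses exact real arithmetic, and may be adaptive and randomized. It learns about $\mathcal G$ only through *evaluations*. An evaluation at $x>0$ returns $\mathcal G(x)$ and every derivative of $\mathcal G$ that exists at $x$.

Let $E(n,T)$ be the infimum, over algorithms making at most $T$ evaluations, of the worst expected error over $\mathcal G\in\mathscr G$ and $Y$. Let $Q(n,\varepsilon)$ be the least $T$ with $E(n,T)\le\varepsilon$.

The algorithms of Section 3 use less than this model allows. They are deterministic, need only $\mathcal G$ and $\mathcal G'$, and guarantee $\Delta_{y_i}(x_i)\le\varepsilon$ for every column.

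## 3 An Optimal Framework for Column Thresholding

### 3.1 Solution Set Characterization

By A1–A3, $h(x)>x$, and $h'$ is continuous, strictly increasing, and less than $1$. A minimizer of $\mathcal F_y$ is either zero or the largest root of $h=y$ [2]. The following lemma makes this choice for all columns at once. For $\ell_p$, the threshold it locates is the one given in closed form in [3].

**Lemma 1.** *Let $0<\varepsilon<1$. With at most $\lceil\log_2(1/\varepsilon)\rceil+1$ evaluations, one can find $a\in(0,1]$, $h(a)$, and $h(1)$ such that:*

*i) $\Delta_y(0)\le\varepsilon$ whenever $0\le y\le\min\{h(a),1\}$;*

*ii) if $a<1$, then $h'>0$ on $[a,\infty)$. For $h(a)<y\le1$, the minimizer of $\mathcal F_y$ is the unique root $x_y\in(a,1)$ of $h=y$, and*

$$\Delta_y(x)\le\tfrac12h'(x)(x-x_y)^2\qquad(x\ge x_y).\tag{2}$$

**Proof.** Put $\psi(x)=xh(x)-\varphi(x)$, so that $\psi'=xh'$. Since $0\le x\mathcal G'(x)\le\mathcal G(x)$, we have $\psi(0+)=0$. The function $h'$ is strictly increasing, and it is eventually positive because $h(x)>x$. Hence there is $x_*\ge0$ such that $\psi<0$ on $(0,x_*)$, while $\psi>0$ and $h'>0$ on $(x_*,\infty)$.

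Since $(\varphi/x)'=\psi/x^2$,

$$y_*:=\inf_{x>0}\frac{\varphi(x)}x=\lim_{x\downarrow x_*}\frac{\varphi(x)}x=\lim_{x\downarrow x_*}h(x)\ge x_*.$$

The last equality follows from $\psi(x_*)=0$ if $x_*>0$, and from convexity of $\varphi$ if $x_*=0$. Moreover,

$$\mathcal F_y(x)-\mathcal F_y(0)=\varphi(x)-xy\ge x(y_*-y),\tag{3}$$

and all minimizers of $\mathcal F_y$ lie in $[0,y]$.

If $\psi(1)\le0$, then $y_*\ge1$. Zero is then optimal for every $y\le1$, and we take $a=1$. Otherwise, bisection on the sign of $\psi$ finds $a\le1$ with $x_*<a\le x_*+\varepsilon$. Then $y_*<h(a)\le y_*+\varepsilon$, and (3) gives (i).

If $y>h(a)$, then zero is not optimal. A minimizer $x$ therefore satisfies $h(x)=y>\varphi(x)/x$, which means $x>x_*$. As $h$ increases on $(x_*,\infty)$, the minimizer is the stated root. Taylor's theorem and the monotonicity of $h'$ give (2). □

Both algorithms below first compute $a$ and return zero for every column with $y_i\le h(a)$. If $a=1$, no column remains, because $h(1)>1$.

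### 3.2 Two Algorithms That Share Evaluations

A *cell* is an interval $[u,v]$ obtained from $[a,1]$ by repeated halving. Write $\ell=v-u$, and let

$$s^+=\frac{h(v+\ell)-h(v)}\ell,\qquad s^-=\frac{h(u)-h(u-\ell)}\ell,$$

except that $s^-=0$ when $u=a$. By convexity, $0\le s^-\le h'\le s^+\le1$ on the cell, and $s^+>0$. For an integer $k\ge0$, put $p=2k+2$. The cell is *accepted* if

$$s^+\ell^2\,(1-s^-/s^+)^p\le2\varepsilon.\tag{4}$$

> **Algorithm 1. Table and Refinement**
>
> 1. Starting from $[a,1]$, halve every rejected cell until all cells are accepted.
> 2. For each remaining $y_i$, find the cell with $h(u)<y_i\le h(v)$ and set $x\leftarrow v$.
> 3. Apply $x\leftarrow x-(h(x)-y_i)/s^+$ exactly $k+1$ times, and return $x_i=x$.

**Proposition 1.** *Let $0<\varepsilon<1$. Algorithm 1 gives $\Delta_{y_i}(x_i)\le\varepsilon$ for all $i$. It uses at most $k$ evaluations per column, after at most*

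$$N_k(\varepsilon)=6(p^2+1)(2\varepsilon)^{-1/(2k+4)}+\lceil\log_2(1/\varepsilon)\rceil+2$$

*evaluations that do not depend on $Y$.*

**Proof.** *Step 1: Accuracy.* Each update multiplies $x-x_{y_i}$ by $1-\sigma/s^+$, where $\sigma\in[s^-,s^+]$ is a chord slope of $h$ in the cell. After $k+1$ updates,

$$0\le x-x_{y_i}\le\ell(1-s^-/s^+)^{k+1}.$$

Now (2) and (4) give the error bound. The first update uses the stored value $h(v)$, so only $k$ evaluations are new.

*Step 2: Size of the table.* Give each cell the weight $\omega=(s^+)^{1/p}-(s^-)^{1/p}$. The weights of all $2^d$ cells of depth $d$ form two telescoping sums, so they total at most $2$.

Since $1-t^{1/p}\ge(1-t)/p$ on $[0,1]$, we have $(p\omega)^p\ge s^+(1-s^-/s^+)^p$. A rejected cell of depth $d$ has $\ell\le2^{-d}$, and hence $\omega>(2\varepsilon4^d)^{1/p}/p$. With $D=(2\varepsilon)^{-1/(p+2)}$, the number of rejected cells of depth $d$ is at most

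$$\min\{2^d,\ 2pD(D/2^d)^{2/p}\}.$$

Use the first bound when $2^d\le D$ and the second otherwise. Since $1-2^{-2/p}\ge1/p$, the sum over $d$ is at most $2D+2p^2D$.

The initial cell needs one new evaluation. Each halving needs at most three, namely at $u-\ell/2$, $(u+v)/2$, and $v+\ell/2$. Adding the cost of Lemma 1 completes the proof. □

When the accuracy is very high relative to $n$, a table is wasteful. The second algorithm carries one secant iteration through all the columns.

> **Algorithm 2. Sorted Secant Sweep**
>
> Set $\eta=\sqrt\varepsilon$, $x\leftarrow1$, and $s\leftarrow1$. Process the remaining $y_i$ in decreasing order, keeping $x$ and $s$ from one column to the next. For each column, repeat until $x_i$ is assigned:
>
> 1. If $s\le\varepsilon$, assign $x_i=x$.
> 2. Otherwise let $r=h(x)-y_i$. If $r/s\ge\eta/2$, set $x'=x-r/s$ and evaluate $h(x')$.
> 3. If instead $r/s<\eta/2$, set $x'=x-\eta$. If $x'\le a$, assign $x_i=x$. If $x'>a$, evaluate $h(x')$, and assign $x_i=x$ when $h(x')\le y_i$.
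> 4. If $x_i$ is still unassigned, *move*: set $s\leftarrow(h(x)-h(x'))/(x-x')$ and $x\leftarrow x'$.

**Proposition 2.** *Let $0<\varepsilon<1$. Algorithm 2 gives $\Delta_{y_i}(x_i)\le\varepsilon$ for all $i$. For every $B\ge2$, its total number of evaluations is at most*

$$\frac{(n/2+1)\Lambda}{\log B}+(B+2)\Lambda+3n+3.\tag{5}$$

**Proof.** *Step 1: Accuracy.* The inequalities $x_{y_i}\le x\le1$ and $h'(x)\le s\le1$ hold throughout. Indeed, they imply $r\le s(x-x_{y_i})$, so line 2 cannot pass the root, and line 3 leads to a move only when $x'>x_{y_i}$. The new slope $s'$ satisfies $h'(x')\le s'\le h'(x)\le s$. Passing to the next column can only lower the root.

When $x_i$ is assigned, either $s\le\varepsilon$ or $x-x_{y_i}\le\eta$. In both cases (2) gives error at most $\varepsilon/2$.

*Step 2: Cost.* At most $n$ evaluations fail to produce a move. Call a move *steep* if $s'<(1-1/B)s$, and *flat* otherwise. Moves occur only while $s>\varepsilon$, so at most $B\Lambda+1$ of them are steep.

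A move from line 3 has $s'<r/\eta<s/2$ and is steep. A flat move thus comes from line 2, and it changes $r$ to $r(1-s'/s)\le r/B$.

Suppose column $i$ has $f_i\ge1$ flat moves. Let $\bar s_i$ and $\underline s_i$ be the values of $s$ just before the first and the last of them. At these two moments, $r\le\bar s_i$ and $r\ge\underline s_i\eta/2$, respectively. As $r$ never increases within a column,

$$(f_i-1)\log B\le\log(2/\eta)+\log(\bar s_i/\underline s_i).$$

The last terms sum to at most $\Lambda$ over all columns, because $s$ never increases. Hence $\sum_if_i\le2n+(n/2+1)\Lambda/\log B$. Lemma 1 adds at most $2\Lambda+2$ evaluations. □

### 3.3 A Family of Hard Surrogates

We now hide $K$ random digits in the solution of each column. An evaluation will reveal about one digit of one column. Every digit uses up some of the increase of $\mathcal G''$, which all columns must share. This is why each level has scale about $1/n$ times that of the level before.

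**Proposition 3.** *There is an absolute constant $c_0\in(0,1)$ such that, for all integers $n,K\ge1$ and all $\theta\in(0,1)$,*

$$T\le(1-\theta)Kn\quad\Longrightarrow\quad E(n,T)\ge(c_0\theta/n)^{2K+2}.$$

*The bound holds even for $C^\infty$ surrogates with $e^{-K/8}\le h'<1$.*

**Proof.** Put $\alpha=10^{-3}$, $\gamma=\alpha/A$, and $m=\lceil2/\theta\rceil\le3/\theta$. Define scales and base points by

$$\ell_0=\frac1{16n},\qquad\ell_{j+1}=\frac{\gamma\ell_j}{2mn},\qquad u_i=(4i-2)\ell_0\quad(1\le i\le n).$$

The base points lie in $(0,1/4)$ and are spaced $4\ell_0$ apart.

*Step 1: A base surrogate.* Let $S(t)=1/(1+e^t)$. Then $0<-S'(t)\le e^{-|t|}$, and $-S'(t)\ge1/10$ for $|t|\le2$. Set

$$\rho(x)=\frac1{8n}\sum_{i=1}^n\sum_{j=0}^{K-1}S\Big(\frac{x-u_i}{\ell_j}\Big),\qquad\mathcal G_0(x)=\int_0^x\!\!\int_t^\infty\big(1-e^{-\rho(z)}\big)\,dz\,dt.$$

The function $\rho$ is strictly decreasing, with values in $(0,K/8)$. Thus $\mathcal G_0\in\mathscr G$, and $\varphi_0=x^2/2+\mathcal G_0$ satisfies $\varphi_0''=e^{-\rho}$ and $\varphi_0'''>0$.

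Take the column norms to be $y_i=\varphi_0'(u_i)$. They are admissible, since

$$0<y_i\le\frac14+\int_{1/4}^\infty\rho\le\frac14+\frac18\sum_j\ell_j<1.$$

Write $\Phi_i(z)=\varphi_0(z)-y_iz$, so that $\Phi_i'(u_i)=0$. We claim that, for $j<K$ and $|z-u_i|\le2\ell_j$,

$$\varphi_0'''(z)\ge\frac{\varphi_0''(z)}{80n\ell_j},\qquad|\Phi_i'(z)|\le4\ell_j\varphi_0''(z).\tag{6}$$

The first inequality follows from $\varphi_0'''=-\rho'\varphi_0''$ by keeping only the $(i,j)$ term of $\rho'$. The second is immediate for $z\ge u_i$, because $\varphi_0''$ increases.

Now let $z=u_i-t$ with $0<t\le2\ell_j$. For $0<s\le t$, the point $u_i-s$ is at distance at least $s$ from every base point. Using $\zeta e^{-\zeta}\le\min\{\zeta,1/\zeta\}$ and $\ell_{j+1}\le\ell_j/2$, we get

$$-\rho'(u_i-s)\le\frac18\sum_{j'}\frac{e^{-s/\ell_{j'}}}{\ell_{j'}}\le\frac1{8s}\sum_{j'}\min\Big\{\frac s{\ell_{j'}},\frac{\ell_{j'}}s\Big\}\le\frac1{2s}.$$

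It follows that $\varphi_0''(u_i-s)\le(t/s)^{1/2}\varphi_0''(z)$. Integrating over $s\in(0,t)$ gives $|\Phi_i'(z)|\le2t\varphi_0''(z)$, which proves (6).

*Step 2: Hiding the digits.* For $1\le i\le n$ and $0\le j<K$, choose independent uniform digits

$$d_{ij}\in\{0,\,2\ell_{j+1},\,\dots,\,2(m-1)\ell_{j+1}\}.$$

Put $u_{i0}=u_i$ and $u_{i,j+1}=u_{ij}+d_{ij}$, and let $I_{ij}=(u_{ij}-\ell_j,u_{ij}+\ell_j)$ for $0\le j\le K$. Since $d_{ij}+\ell_{j+1}\le\gamma\ell_j/n$, the interval $I_{i,j+1}$ lies in the middle half of $I_{ij}$. Its $m$ possible positions are disjoint. Define

$$w_i(x)=x-\sum_{j<K}d_{ij}\,\chi\Big(\frac{x-u_{ij}}{\ell_j}\Big),\qquad
\varphi_d(x)=\begin{cases}\Phi_i(w_i(x))+y_ix,&x\in I_{i0},\\ \varphi_0(x),&x\notin\bigcup_iI_{i0}.\end{cases}$$

The function $\varphi_d$ is smooth, because $w_i$ is the identity near the ends of $I_{i0}$. Let $\mathcal G_d=\varphi_d-x^2/2$. The norms $y_i$ do not depend on the digits.

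*Step 3: Admissibility.* We show that $\varphi_d'''>0$ everywhere. Near a point of $I_{ij}\setminus I_{i,j+1}$ with $j<K$, the earlier cutoffs equal one and the later ones vanish. There

$$w:=w_i(x)=u_i+(x-u_{ij})-d_{ij}\,\chi\big((x-u_{ij})/\ell_j\big).$$

Consequently,

$$|w-u_i|\le2\ell_j,\qquad|w'-1|\le\alpha,\qquad|w''|\le\frac\alpha{n\ell_j},\qquad|w'''|\le\frac\alpha{n\ell_j^2}.$$

The chain rule and (6) give

$$\begin{aligned}\varphi_d'''&=\varphi_0'''(w)(w')^3+3\varphi_0''(w)w'w''+\Phi_i'(w)w'''\\&\ge\frac{\varphi_0''(w)}{n\ell_j}\Big[\frac{(1-\alpha)^3}{80}-3\alpha(1+\alpha)-4\alpha\Big]>0.\end{aligned}$$

On $I_{iK}$ we have $w_i(x)=u_i+x-u_{iK}$, so $\varphi_d'''=\varphi_0'''(w_i)>0$. Outside the intervals $I_{i0}$ there is nothing to check.

Thus $\varphi_d''$ is strictly increasing. Since $\varphi_d=\varphi_0$ on $[0,\ell_0]$ and on $[1/4,\infty)$, we obtain $e^{-K/8}\le\varphi_d''<1$. Hence $\mathcal G_d'$ is strictly convex and strictly decreasing. It is positive for large $x$, and so everywhere. Therefore $\mathcal G_d\in\mathscr G$.

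For this surrogate, $\mathcal F_{y_i}'(u_{iK})=\Phi_i'(u_i)=0$. Strong convexity gives

$$\Delta_{y_i}(x)\ge\tfrac12e^{-K/8}\ell_K^2\qquad(x\notin I_{iK}).\tag{7}$$

*Step 4: Counting revealed digits.* It suffices to bound the average error over the digits for each fixed choice of the algorithm's random bits. We give the algorithm extra information as follows. Let $j_i$ be the number of revealed digits of column $i$, initially zero. When $x$ is queried, as long as some $i$ has $j_i<K$ and $x\in I_{i,j_i}$, reveal $d_{i,j_i}$ and increase $j_i$.

When this process stops, all terms involving unrevealed digits vanish near $x$. The revealed digits therefore determine the answer to the evaluation. Given the history, the unrevealed digits remain independent and uniform.

After each revealed digit, the process continues with conditional probability at most $1/m$, because the possible next intervals are disjoint. An evaluation thus reveals at most $(1-1/m)^{-1}\le(1-\theta/2)^{-1}$ digits in expectation. At termination,

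$$\mathbb E\sum_ij_i\le\frac{(1-\theta)Kn}{1-\theta/2}\le(1-\theta/2)Kn.$$

The expected number of columns with $j_i<K$ is therefore at least $\theta n/2$. For each such column, the output belongs to $I_{iK}\subseteq I_{i,j_i+1}$ with conditional probability at most $1/m\le1/2$. By (7), the expected error is at least

$$\frac\theta8e^{-K/8}\ell_K^2\ge\frac\theta{2048n^2}\Big(\frac{\gamma\theta}{7n}\Big)^{2K}\ge\Big(\frac{\gamma\theta}{7n}\Big)^{2K+2}.$$

Take $c_0=\gamma/7$. □

### 3.4 Complexity Analysis

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$Q(n,\varepsilon)=\Theta\Big(\min\Big\{\frac{n\log(1/\varepsilon)}{\log(n+1)},\ \varepsilon^{-1/4}\Big\}\Big),$$

*with absolute implied constants.*

**Proof.** *Step 1: Upper bound.* Proposition 1 with $k=0$ gives $O(\varepsilon^{-1/4})$ for every $n$. This suffices when $n>\varepsilon^{-1/4}$, since the minimum is then $\varepsilon^{-1/4}$. When $n\le\varepsilon^{-1/4}$, use (5) with

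$$B=2+n/\log^2(n+1).\tag{8}$$

Every term is then $O(n\Lambda/\log(n+1))$.

*Step 2: Lower bound.* For $\nu\le n$ we have $E(n,T)\ge\frac12E(\nu,T)$. To see this, repeat each of $\nu$ columns $\lfloor n/\nu\rfloor$ times and pad with zeros. At least half of the columns are copies. Returning the output of a uniformly chosen copy therefore at most doubles the expected error.

Put $c_1=c_0/2$ and $\nu=\lfloor c_1(4\varepsilon)^{-1/4}\rfloor$, and choose $\varepsilon_0$ so that $\nu\ge1$. We apply Proposition 3 with $\theta=1/2$.

If $n\ge\nu$, take $K=1$. For $T\le\nu/2$ we obtain $E(n,T)\ge\frac12(c_1/\nu)^4>\varepsilon$. Hence $Q(n,\varepsilon)=\Omega(\varepsilon^{-1/4})$.

If $n<\nu$, let $K\ge1$ be the largest integer with $(c_1/n)^{2K+2}>\varepsilon$. Then $6K\ge2K+4\ge\Lambda/\log(n/c_1)$, and $Q(n,\varepsilon)>Kn/2=\Omega(n\Lambda/\log(n+1))$. □

Suppose a deterministic scalar solver guarantees error $\varepsilon$ and is restarted for each column, as in [1], [2]. By the case $n=1$, it spends $\Omega(\Lambda)$ evaluations on some column, and hence $\Omega(n\Lambda)$ on $n$ copies of that column. Sharing evaluations improves this worst case by a factor of order $\log(n+1)$ when $n\le\varepsilon^{-1/4}$, and no larger gain is possible in that range.

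The next theorem gives the finer structure.

**Theorem 2.** *The following hold as $n\to\infty$.*

*i) For every fixed non-integer $\tau>0$, with constants depending only on $\tau$,*

$$E(n,\lfloor\tau n\rfloor)=\Theta\big(n^{-2\lceil\tau\rceil-2}\big).$$

*ii) For every fixed $c>4$ that is not an even integer,*

$$Q(n,n^{-c})=\big(\lceil c/2\rceil-2+o(1)\big)\,n.$$

*iii) If $\log(1/\varepsilon)/\log n\to\infty$, then*

$$Q(n,\varepsilon)=\Big(\frac12+o(1)\Big)\frac{n\log(1/\varepsilon)}{\log n}.$$

**Proof.** i) Let $k=\lfloor\tau\rfloor$ and $\varepsilon=Cn^{-(2k+4)}$. If $C=C(\tau)$ is large enough, then $N_k(\varepsilon)\le(\tau-k)n-1$ for large $n$. Proposition 1 gives the upper bound. Proposition 3 with $K=k+1$ and $\theta=1-\tau/K$ gives the lower bound.

ii) Let $k=\lceil c/2\rceil-2\ge1$, so that $2k+2<c<2k+4$. Then $N_k(n^{-c})=o(n)$, and Proposition 1 gives $Q\le kn+o(n)$. For each fixed $\theta\in(0,1)$ and large $n$, we have $(c_0\theta/n)^{2k+2}>n^{-c}$. Proposition 3 then gives $Q>(1-\theta)kn$.

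iii) The choice (8) satisfies $\log B\sim\log n$ and $B=o(n/\log n)$, so (5) gives the upper bound. For the lower bound, take $\theta=1/\log n$ and the largest integer $K$ with $(c_0\theta/n)^{2K+2}>\varepsilon$. Then $K=(\frac12+o(1))\Lambda/\log n$, and $Q>(1-\theta)Kn$. □

For example, $1.01$ and $1.99$ evaluations per column both give minimax error of order $n^{-6}$, whereas $2.01$ gives order $n^{-8}$. The hard instances for (i) and (ii) have a condition number bounded independently of $n$. The staircase therefore does not come from the jump of the thresholding operator or from a degenerate root.

## 4 Global Optimality for a Generalized Problem

Zhang et al. also study

$$\min_X\ \mathcal D(X)=\mathcal L(X)+\sum_{i=1}^n\mathcal G(\|\mathbf x_i\|_2),\tag{9}$$

where $\nabla\mathcal L$ is $\xi$-Lipschitz. For this problem they prove that limit points are stationary. We ask what a global optimum would cost.

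The algorithm knows $\mathcal L$ and $\xi$, and only evaluations of $\mathcal G$ are counted. Call $\mathcal G\in\mathscr G$ *admissible* if (9) has a global minimizer whose columns have norm at most one. Our example is

$$\mathcal L_\kappa(x_1,x_2)=\tfrac12(x_1^2+x_2^2)+\kappa x_1x_2-2(x_1+x_2),\qquad0<\kappa<1.$$

Up to a constant, this is a least-squares loss with one real response and two unit-norm features whose inner product is $\kappa$.

**Theorem 3.** *i) For $0<\varepsilon\le\xi$, a deterministic algorithm with unrestricted computation finds $X$ with $\mathcal D(X)-\min\mathcal D\le n\varepsilon$ for every admissible $\mathcal G$, using $O((\xi/\varepsilon)^{1/3})$ evaluations.*

*ii) For the loss $\mathcal L_\kappa$ and any randomized algorithm making at most $T$ evaluations, some admissible $\mathcal G$ gives*

$$\mathbb E\,\mathcal D(X)-\min\mathcal D\ge\frac{\kappa(1-\kappa^2)}{512A\,(T+2)^3}.$$

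*Thus, for each fixed $\kappa\in(0,1)$, the complexity is $\Theta(\varepsilon^{-1/3})$ as $\varepsilon\to0$.*

At $\kappa=0$ the problem is a rescaled instance of (1), and $O(\log(1/\varepsilon))$ evaluations suffice.

**Proof.** *Step 1: Upper bound.* Let $X^*$ be a global minimizer with columns of norm at most one. Vary a non-zero column, of norm $r$, in its own direction. The first-order term of $\mathcal D$ vanishes, and the descent lemma for $\mathcal L$ then forces $\mathcal G''(r)\ge-\xi$. If $\mathcal G''(1)<-\xi$, we may therefore return zero.

Otherwise, bisect on the sign of the increasing function $\mathcal G''+\xi$. This uses $O(1+\log(\xi/\varepsilon))$ evaluations and finds $a\in(0,1]$ such that $\mathcal G''(a)\ge-\xi$ and every non-zero column of $X^*$ has norm at least $a-\sqrt{\varepsilon/\xi}$.

Stretch the non-zero columns shorter than $a$ to length $a$, obtaining $X'$. The first-order terms again cancel. The descent lemma and concavity of $\mathcal G$ give $\mathcal D(X')\le\min\mathcal D+n\varepsilon/2$.

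Now halve cells of $[a,1]$ until every cell $[u,v]$ satisfies

$$(\mathcal G''(v)-\mathcal G''(u))(v-u)^2\le\varepsilon/2.$$

The total increase of $\mathcal G''$ on $[a,1]$ is at most $\xi$. At depth $d$, at most $\min\{2^d,2(\xi/\varepsilon)4^{-d}\}$ cells are therefore halved, and these numbers sum to $O((\xi/\varepsilon)^{1/3})$.

On each final cell, the quadratic Taylor polynomial at $u$ is within $\varepsilon/4$ of $\mathcal G$. Replace $\mathcal G$ by these polynomials, using the smaller value at shared endpoints and the value zero at zero. Minimize the resulting objective over matrices with column norms in $\{0\}\cup[a,1]$. The minimizer has true objective at most $\mathcal D(X')+n\varepsilon/2$. This proves (i).

*Step 2: A family of admissible surrogates.* Let $b=(1-\kappa)/2$ and

$$R(x)=\frac{1-x}{1-bx}\qquad(0\le x\le1).$$

This is a decreasing bijection of $[0,1]$. It satisfies $R(R(x))=x$, $-R'\le1/(1-b)$, and $R''\le-2b(1-b)$. With $\beta=(1-\kappa)/(1+\kappa)$, define $\mathcal G_0(0)=0$ and

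$$\mathcal G_0'(x)=\begin{cases}2-x-\kappa R(x),&0\le x\le1,\\ e^{-\beta(x-1)},&x\ge1.\end{cases}$$

Both pieces have value $1$ and slope $-\beta$ at $x=1$. Hence $\mathcal G_0''$ is continuous and strictly increasing, with values in $(-1,0)$. On $(0,1)$ we have $\mathcal G_0'''\ge\mu:=\kappa(1-\kappa^2)/2$.

Let $M=2(T+2)$ and $\ell=1/(2M)$. For $1\le j\le M$, let $J_j=((2j-2)\ell,2j\ell)$, with midpoint $v_j$, and put

$$\mathcal G_j(x)=\mathcal G_0(x)-\frac{\mu\ell^3}{2A}\,\chi\Big(\frac{x-v_j}\ell\Big).$$

Then $\mathcal G_j'''\ge\mu/2$ on $(0,1)$, and $\mathcal G_j=\mathcal G_0$ outside a compact subset of $J_j$. It follows that $\mathcal G_j\in\mathscr G$ and $\mathcal G_j''>-1$ for $0\le j\le M$. The corresponding objective is

$$\mathcal D_j(x_1,x_2)=\Psi_j(x_1)+\Psi_j(x_2)+\kappa x_1x_2,\qquad\Psi_j(t)=\tfrac12t^2-2t+\mathcal G_j(|t|).$$

The function $\Psi_j$ is convex on $\mathbb R$, and it is minimized at $1$ because $\Psi_j'(1)=0$.

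We check that $\mathcal D_j$ attains its minimum in $[0,1]^2$. If $x_1,x_2\ge0$, truncating both at $1$ does not increase $\mathcal D_j$. If $x_1<0$, put $t=\max\{x_2-2,0\}$. Then

$$\Psi_j(x_1)+\kappa x_1x_2\ge\tfrac12x_1^2-|x_1|t\ge-\tfrac12t^2,\qquad\Psi_j(x_2)\ge\Psi_j(1)+\tfrac12t^2,$$

where the last bound uses $\Psi_j'(z)\ge z-2$ for $z\ge2$. Hence $\mathcal D_j(x_1,x_2)\ge\Psi_j(1)=\mathcal D_j(0,1)$. The case $x_2<0$ is symmetric. Every $\mathcal G_j$ is thus admissible.

*Step 3: A curve of global minimizers.* On $[0,1]^2$,

$$\partial_1\mathcal D_0=\kappa(x_2-R(x_1)),\qquad\partial_2\mathcal D_0=\kappa(x_1-R(x_2)).$$

For fixed $x_1$, the second derivative listed increases with $x_2$ and vanishes at $x_2=R(x_1)$. Both partial derivatives vanish along this curve, because $R$ is an involution. Therefore $\mathcal D_0$ is constant on the curve and equals $\min\mathcal D_0$ there.

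For $j\ge1$, evaluating at $(v_j,R(v_j))$ gives

$$\min\mathcal D_j\le\min\mathcal D_0-\frac{\mu\ell^3}{2A}.$$

On the other hand, $\mathcal D_j(x_1,x_2)\ge\min\mathcal D_0$ whenever $|x_1|,|x_2|\notin J_j$.

*Step 4: Lower bound.* Fix the algorithm's random bits and run it on $\mathcal G_0$. Its queries and the absolute values of its two outputs meet at most $T+2=M/2$ of the intervals $J_j$. For every other $j$, the run on $\mathcal G_j$ is identical and has error at least $\mu\ell^3/(2A)$. Averaging over $j$ and the random bits gives expected error at least $\mu\ell^3/(4A)$. This is the bound in (ii). □

## 5 Three Applications

### 5.1 Singular Value Thresholding

Consider the problem $\min_X\frac12\|Y-X\|_F^2+\sum_i\mathcal G(\sigma_i(X))$ from [1], [2]. Mirsky's inequality [13] states that

$$\|Y-X\|_F^2\ge\sum_i(\sigma_i(Y)-\sigma_i(X))^2$$

for decreasingly ordered singular values. The objective is therefore at least $\sum_i\mathcal F_{\sigma_i(Y)}(\sigma_i(X))$. Conversely, any value $\sum_i\mathcal F_{\sigma_i(Y)}(x_i)$ with $x_i\ge0$ is attained using the singular vectors of $Y$. Theorems 1 and 2 thus hold unchanged, with $n$ the number of singular values and $\sigma_1(Y)\le1$.

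### 5.2 Repeated Thresholding

Proximal gradient methods and ADMM with fixed parameters threshold with the same surrogate in every iteration. As long as the column norms obey a fixed bound, one table serves all iterations. Its size is optimal in order.

**Corollary 1.** *Fix an integer $k\ge0$. Consider methods that make at most $P$ evaluations before seeing the data, and at most $k$ for each column afterwards. As $P\to\infty$, their best worst-case error, over all $n$ and all instances of (1), is $\Theta(P^{-(2k+4)})$, with constants depending only on $k$.*

**Proof.** Proposition 1 gives the upper bound. For the lower bound, take $n=2P$, so that the method makes at most $(k+\frac12)n$ evaluations. Apply Proposition 3 with $K=k+1$ and $\theta=1/(2k+2)$. □

### 5.3 Entrywise Thresholding

The simulation in [1, Section 5.1] thresholds $10^4$ entries. It reports up to six GAI iterations to reach total objective error $10^{-7}$, and each iteration evaluates $\mathcal G'$ twice per entry on which it runs.

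Suppose the entries have absolute value at most $4$. After rescaling, this target corresponds to $\varepsilon=6.25\times10^{-13}$, for which $N_1(\varepsilon)<9900$. Algorithm 1 with $k=1$ then meets the target with fewer than two evaluations per entry on average, including the table, for every surrogate in $\mathscr G$. This is a proved count of evaluations. We have not measured running times.

## 6 Conclusion

We determined, up to absolute constants, the worst-case number of surrogate evaluations needed for column thresholding under A1–A3. Restarting a scalar solver for each column is suboptimal, and the best achievable error follows a staircase in the budget per column. We also showed that two correlated features already raise the cost of global optimality from logarithmic to $\Theta(\varepsilon^{-1/3})$. The transition at integer budgets remains open: for a positive integer $\tau$, Theorem 2 only places $E(n,\tau n)$ between the orders $n^{-2\tau-4}$ and $n^{-2\tau-2}$.

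## References

[1] X. Zhang, J. Zheng, D. Wang, G. Tang, Z. Zhou, and Z. Lin, "Structured sparsity optimization with non-convex surrogates of $\ell_{2,0}$-norm: A unified algorithmic framework," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023, doi: 10.1109/TPAMI.2022.3213716.

[2] C. Lu, C. Zhu, C. Xu, S. Yan, and Z. Lin, "Generalized singular value thresholding," in *Proc. AAAI Conf. Artif. Intell.*, 2015, pp. 1805–1811.

[3] W. Zuo, D. Meng, L. Zhang, X. Feng, and D. Zhang, "A generalized iterated shrinkage algorithm for non-convex sparse coding," in *Proc. IEEE Int. Conf. Comput. Vis.*, 2013, pp. 217–224.

[4] L. Shen and J. Yu, "Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator," 2026, *arXiv:2606.31951*.

[5] O. Gross and S. M. Johnson, "Sequential minimax search for a zero of a convex function," *Math. Comp.*, vol. 13, pp. 44–51, 1959.

[6] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy, "Level-set methods for convex optimization," *Math. Program.*, vol. 174, pp. 359–390, 2019.

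[7] J. Wang, H. Chen, and Y. Xia, "Minimax-optimal root finding for monotone concave functions," *arXiv:2612.46638*.

[8] R. E. Burkard, H. W. Hamacher, and G. Rote, "Sandwich approximation of univariate convex functions with an application to separable convex programming," *Naval Res. Logist.*, vol. 38, pp. 911–924, 1991.

[9] G. Rote, "The convergence rate of the Sandwich algorithm for approximating convex functions," *Computing*, vol. 48, pp. 337–361, 1992.

[10] D. Krishnan and R. Fergus, "Fast image deconvolution using hyper-Laplacian priors," in *Proc. Adv. Neural Inf. Process. Syst.*, 2009.

[11] T. Radzik, "Newton's method for fractional combinatorial optimization," in *Proc. IEEE Symp. Found. Comput. Sci.*, 1992, pp. 659–669.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, pp. 50–59, 1960.
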